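# Iterated CCor: non-convergence with positive probability for seven or more genes

Claude

*Autonomous unpublished manuscript*

## Summary

The correlation of correlations, *CCor*, scores two genes by correlating their rows of the correlation matrix after the entries of the two genes have been deleted. One application can sharpen module structure, which suggests applying it repeatedly. The classical iteration that deletes nothing, CONCOR, has long been observed to converge to two blocks. We show that iterated *CCor* behaves differently. For any $p\ge7$ genes, $n\ge3$ samples and nonsingular Gaussian model, there is a positive probability that the iterates, computed exactly, are all defined and never converge. The similarity of one fixed pair of genes then comes arbitrarily close to both $1$ and $-1$ infinitely often. The iterates stay near a false limit and leave it in bursts, which are about $\log_2t$ steps apart at time $t$. As $n\to\infty$ with $p\ge7$ fixed, the probability of this behavior stays bounded away from zero for an equicorrelated module plus one lone gene. It tends to one for a set of population correlation matrices of positive measure.

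**Keywords:** similarity measure; correlation of correlations; CONCOR; gene module; intermittency; parameter exclusion

## 1. Introduction

Gene modules are usually inferred by clustering a matrix of similarities. Hu and Zhao (2016) proposed *CCor*, which compares genes $i$ and $j$ through their correlations with every gene other than $i$ and $j$. In their block models, it separates within-module pairs from between-module pairs better than Pearson correlation does, although less well when module sizes are unbalanced. The same deletion appears in the intercolumnar correlation of Hart and Spearman (1912) and in measures of structural equivalence (Wasserman and Faust, 1994). Since the output of *CCor* is again a similarity matrix, it is natural to ask whether repeating the operation settles on a set of modules.

Earlier work on repeated correlation concerns the version that keeps all entries, known as CONCOR (McQuitty, 1968; Breiger et al., 1975; Schwartz, 1977). This work is of two kinds: (1) numerical studies, which find rapid convergence to a two-block matrix with entries $\pm1$, apart from specially symmetric inputs (Chen, 2002; Alhajj Hassan, 2025); and (2) convergence theorems, which hold near a two-block matrix (Kruskal, 1977; Alhajj Hassan, 2026b), in order three (Alhajj Hassan, 2026a) and in order four (Cheng et al., 2026). In order four, the limit is known to be a two-block matrix for almost every input.

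Deleting two entries out of $p$ looks like a minor change. One might therefore expect iterated *CCor* to converge as well, with exceptions confined to a null set that continuous data never meet.

In this article, we prove that this expectation fails for every $p\ge7$, and we describe the non-convergent orbits explicitly. We know of no earlier proof that iterated correlation, with or without deletion, fails to converge on a set of positive measure. Section 2 defines the iteration and explains the mechanism. Section 3 states the results, and Section 4 discusses their scope. Complete proofs are in the Supplementary Materials.

## 2. Model

### 2.1 Iterated *CCor*

Let $X$ be an $n\times p$ expression matrix with sample correlation matrix $R$. For any symmetric matrix $R$, let $\Phi(R)$ have unit diagonal and entries

$$\Phi(R)_{ij}=\operatorname{cor}\{(R_{ik})_{k\ne i,j},\,(R_{jk})_{k\ne i,j}\}.$$

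This is the *CCor* matrix. It is defined when none of the vectors involved is constant. It is unchanged if one nonconstant affine map is applied to all off-diagonal entries of $R$. We study $R^{(t)}=\Phi^t(R)$.

### 2.2 Intermittent orbits

Label three genes $0,1,2$, and let $B$ be the set of the other $m=p-3\ge4$ genes. Put $C=B\cup\{1,2\}$.

Informally, suppose that the genes in $C$ are almost perfectly similar and that those in $B$ are almost interchangeable. The row of a gene in $C$ is dominated by its entry for gene $0$, so the genes in $C$ remain similar at the next step. For a pair $(0,i)$, however, the dominant entry is deleted, and standardization magnifies the minute differences that remain. Writing $R_{iB}$ for an average over $B$, we have

$$\Phi(R)_{02}\approx\operatorname{sign}\{(R_{21}-R_{2B})(R_{01}-R_{0B})\}.$$

These minute differences keep evolving while the matrix appears to have converged. Eventually the sign changes, and a burst follows.

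To describe the burst, give $\mathbb R^2$ the inner product

$$\langle U,V\rangle=U_1V_1+U_2V_2-\frac{(U_1+U_2)(V_1+V_2)}{m+1}.$$

Let $Z(U_1,U_2;V_1,V_2)=1+\cos\angle(U,V)$, with angles measured in this inner product, and define

$$h_1=Z(1,0;1,1)=1+\sqrt{\tfrac{m-1}{2m}},\qquad h_2=Z(1,0;h_1,h_1-2),\qquad h_3=2-h_1,$$

$$h_4=Z(1,4/h_2^2;\,h_3-2,h_3),\qquad h_5=Z(0,1;h_4,h_4-2).$$

**Table 1.** Limiting similarities with gene $0$. The last two columns evaluate $R_{0k}$.

| State | $R_{01}$ | $R_{02}$ | $R_{0k}$, $k\in B$ | $p=7$ | $p\to\infty$ |
|---|---|---|---|---|---|
| rest | $1$ | $1$ | $1-h_1$ | $-0.61$ | $-0.71$ |
| 1 | $1$ | $-1$ | $1-h_1$ | $-0.61$ | $-0.71$ |
| 2 | $-1$ | $-1$ | $1-h_2$ | $-0.98$ | $-0.99$ |
| 3 | $-1$ | $1$ | $1-h_3$ | $0.61$ | $0.71$ |
| 4 | $1$ | $-1$ | $1-h_4$ | $0.41$ | $0.57$ |
| 5 | $1$ | $1$ | $1-h_5$ | $0.94$ | $0.96$ |

We call $R$ **intermittent** if all its iterates are defined and there are times $t_1<t_2<\cdots$ such that:

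1. $R^{(t)}_{ij}\to1$ for all $i,j\in C$;
2. for $\ell=1,\dots,5$, row $0$ of $R^{(t_\nu+\ell)}$ tends to state $\ell$ of Table 1 as $\nu\to\infty$;
3. $t_{\nu+1}-t_\nu=\log_2t_\nu+O(1)$;
4. for each $\varepsilon>0$, row $0$ is within $\varepsilon$ of the rest state in all but $O(t/\log t)$ of the first $t$ iterates.

Such an orbit converges neither to a matrix nor to a periodic cycle.

## 3. Theoretical Results

Our main result holds for every sample size from three upward, so it includes the usual situation $n\ll p$.

**THEOREM 1:** *Let $p\ge7$ and $n\ge3$. The data matrices $X\in\mathbb R^{n\times p}$ whose sample correlation matrix is intermittent form a set of positive Lebesgue measure. In particular, if the rows of $X$ are i.i.d. $N(0,W)$ with $W$ positive definite, then with positive probability all iterates are defined and*

$$\liminf_{t\to\infty}R^{(t)}_{01}=-1,\qquad\limsup_{t\to\infty}R^{(t)}_{01}=1 .$$

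The deletion is essential to this mechanism. CONCOR iterates are positive semidefinite, so two perfectly similar genes must have the same similarity with gene $0$. Every state in Table 1 violates this constraint. The bound $p\ge7$ arises because, between bursts, the relative differences among the genes of $B$ are multiplied by about $-2/(p-4)$ at each step.

We next ask whether a large sample removes the problem. In the two-module model of Hu and Zhao (2016), the modules have sizes $p_1$ and $p_2$. The correlation is $w_{\rm in}$ within a module and $w_{\rm out}<w_{\rm in}$ between modules.

**THEOREM 2:** *Let the rows of $X$ be i.i.d. $N(0,W)$ for a fixed positive definite $p\times p$ correlation matrix $W$, and let $n\to\infty$.*

*(a) In the two-module model with $p_1,p_2\ge3$, with probability tending to one the iterates converge to the matrix with entries $1$ within modules and $-1$ between modules.*

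*(b) In the two-module model with $p\ge7$ and gene $0$ alone in its module, $\liminf_nP(R\text{ is intermittent})>0$.*

*(c) For each $p\ge7$, there is a set of matrices $W$ of positive Lebesgue measure for which $P(R\text{ is intermittent})\to1$.*

Part (a) adapts Kruskal's (1977) local argument and is included for contrast. Part (b) shows that extreme imbalance can destroy convergence however large the sample is. In that model the population *CCor* of gene $0$ with any other gene is undefined, and its sample value is determined by noise. In part (c), the oscillation is already present in the population.

## 4. Discussion

This article shows that iterated *CCor* can fail to converge for data in general position. The failure is hard to detect from the iterates themselves. They contain arbitrarily long runs of arbitrarily small changes, so a stopping rule based on such runs will report convergence. The matrix at which they rest describes no partition of the genes.

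The orbits resemble the slowing heteroclinic cycles of May and Leonard (1975). Melbourne (1991) showed that a heteroclinic cycle can attract a set of positive measure without attracting a neighborhood. Here the resting state is a matrix at which the map is undefined, so we use direct expansions in place of linearization. We then discard a few inputs before each burst, an elementary form of the parameter exclusion of Jakobson (1981) and Benedicks and Carleson (1985).

The results have several limitations. First, we give no numerical lower bound for the probabilities in Theorems 1 and 2(b), and they may be very small. Second, the results concern exact arithmetic. At fixed precision the similarities within $C$ round to one, after which the next iterate is undefined or governed by rounding. Third, only one row and column oscillate. Finally, we have not settled $p=5,6$, nor whether non-convergence can hold on an open set. None of this affects a single application of *CCor*, which is how Hu and Zhao use it.

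## Supplementary Materials

### Appendix A. One step

Work with $D_{ij}=1-R_{ij}$, and let a prime denote the next iterate. Thus $D'_{ij}$ is one minus the correlation of rows $i$ and $j$ of $D$, with entries $i,j$ deleted. Put

$$\lambda=-\frac2{m-1},\qquad\kappa=\frac{m-1}m,\qquad c=\frac m{m+1}.$$

For distinct $k,l\in B$, write

$$x_k=D_{1k},\quad y_k=D_{2k},\quad z_k=D_{0k},\quad E_{kl}=D_{kl},\quad d=D_{12},\quad f=D_{01},\quad g=D_{02}.$$

Let $a,b,h$ be the means of $x,y,z$, and write $x=a(1+u)$, $y=b(1+v)$, $z=h(1+w)$. Means over $B\setminus\{k\}$ are denoted by $\bar x_k,\bar y_k,\bar z_k,\bar E_k$. For example, $\bar x_k=a(1+\lambda u_k/2)$. The symbol SS denotes a sum of squared deviations from the mean.

**Convention on error terms.** The measure estimate needs derivatives, so all quantities are $C^1$ functions of a real parameter $\theta$. A dot denotes $d/d\theta$, and $\|F\|=|F|+|\dot F|$.

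A *reference vector* is a nonzero $\xi(\theta)\in\mathbb R^B$ with zero sum and $|\dot\xi|\le2|\xi|$. Its length $\eta=|\xi|$ is always assumed sufficiently small. We write $F=O(\varepsilon)$ if $\|F\|\le K\varepsilon$. We write $F\asymp\eta^s$ if $F>0$, $F=O(\eta^s)$ and $1/F=O(\eta^{-s})$. Constants and smallness thresholds depend only on $m$ and on the profile defined in Appendix B.

We have $\|FG\|\le\|F\|\|G\|$ and $\eta^s=O(\eta^s)$. Hence the usual rules hold for products and for Taylor expansions of smooth functions with $O(1)$ arguments. Only division by a small quantity needs care: $F=O(1)$ and $|F|\ge\varepsilon$ give $1/F=O(\varepsilon^{-2})$.

For $U,V\in\mathbb R^m$, define

$$\Psi(U,V)=1-\frac{c+U\cdot V}{\sqrt{(c+|U|^2)(c+|V|^2)}}.$$

Appending coordinates $U_0\ne\bar U$ and $V_0\ne\bar V$ gives, by direct calculation,

$$\operatorname{cor}\{(U,U_0),(V,V_0)\}=\operatorname{sign}\{(U_0-\bar U)(V_0-\bar V)\}\left\{1-\Psi\!\left(\frac{U-\bar U}{U_0-\bar U},\frac{V-\bar V}{V_0-\bar V}\right)\right\}.\tag{1}$$

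With $\Delta=U-V$, we have the identity

$$(c+|U|^2)(c+|V|^2)-(c+U\cdot V)^2=(c+|U|^2)|\Delta|^2-(U\cdot\Delta)^2.$$

Consequently, near the origin there is a smooth matrix function $\Omega$ with

$$2c\,\Psi(U,V)=\Delta^T\Omega\Delta,\qquad\Omega=I+O(\|U\|^2+\|V\|^2).\tag{2}$$

**LEMMA 1:** *Let $A\in\{a,b\}$ be positive, and assume:*

- *$A=O(\eta^{100})$, and $x/A$, $y/A$, $d/A$ are $O(1)$;*
- *$(x-a)/A$, $(y-b)/A$, $E/A$ and $w$ are $O(\eta)$, and $h\asymp1$;*
- *$f,g$ are positive and $O(1)$, with reciprocals $O(\eta^{-7})$;*
- *$(h-f,h-g)$ is bounded away from zero, and $(d-a)(g-h)$ and $(d-b)(f-h)$ are nonzero.*

*Then $D'$ is defined, its entries within $C$ are $O(\eta^{186})$, and $E'/A^2=O(\eta^2)$. Up to errors $A^2O(\eta^{79})$,*

$$\begin{aligned}2c\,x_k'&=\kappa P_k^2+\operatorname{SS}_{l\in B\setminus\{k\}}\Big(\frac{x_l}f-\frac{E_{kl}}{z_k}\Big),&P_k&=\frac{\bar x_k-d}f+\frac{y_k-\bar E_k}{z_k},\\2c\,y_k'&=\kappa Q_k^2+\operatorname{SS}_{l\in B\setminus\{k\}}\Big(\frac{y_l}g-\frac{E_{kl}}{z_k}\Big),&Q_k&=\frac{\bar y_k-d}g+\frac{x_k-\bar E_k}{z_k},\\2c\,d'&=\Big|\frac{x-a}f-\frac{y-b}g\Big|^2.\end{aligned}\tag{3}$$

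*Moreover,*

$$f'=\Psi\Big(\frac{x-a}{d-a},\frac{z-h}{g-h}\Big),\qquad g'=\Psi\Big(\frac{y-b}{d-b},\frac{z-h}{f-h}\Big),\tag{4}$$

*where $\Psi$ is replaced by $2-\Psi$ if its two denominators have opposite signs. Finally,*

$$z_k'=Z(x_k,y_k;\,\bar z_k-f,\bar z_k-g)+O(\|E/A\|+\|w\|^2).\tag{5}$$

*Proof.* For $i,j\in C$, apply (1) with the entry of gene $0$ as the appended coordinate. The denominator for row $i$ is $D_{i0}\{1+O(\eta^{93})\}>0$. By (2),

$$2c\,D'_{ij}=\operatorname{SS}_{l\in C\setminus\{i,j\}}(D_{il}/D_{i0}-D_{jl}/D_{j0})+A^2O(\eta^{79}).$$

This gives $d'$ and the two bounds. Adding one value to a list of $m-1$ values increases SS by $\kappa$ times its squared distance from their mean, which gives the rest of (3). Formula (4) is (1) for the pairs $(0,1)$ and $(0,2)$.

For (5), first replace $E$ by zero, at a cost $O(\|E/A\|)$. Then replace each $z_l$, $l\ne k$, by $\bar z_k$. This leaves the covariance unchanged and alters one variance by $O(\|w\|^2)$. The resulting correlation is the cosine of the angle between $(x_k,y_k)$ and $(f-\bar z_k,g-\bar z_k)$. ∎

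In each application below, the hypotheses of Lemma 1 can be read from the description of the current matrix. We take $A=a$ unless stated otherwise. The bound on $A$ persists by the lemma itself.

### Appendix B. The quiet phase

A *profile* is a tuple of constants $\pi=(r,\phi,\gamma,\mu,\alpha,\beta,\omega)$, all positive except possibly $\omega$. We call $D$ *$(\pi,\xi,\delta)$-quiet* if

$$a>0,\qquad\|a\|\le\eta^{100},\qquad\|d/a\|\le\eta^{19/10},\qquad\|E/a\|\le\eta^{19/10},$$

and each of the following has $\|\cdot\|\le\delta$:

$$\frac b{ra}-1,\quad\frac{2cf}{\phi\eta^2}-1,\quad\frac{2cg}{\gamma\eta^2}-1,\quad h-\mu,\quad\frac{u-\alpha\xi}\eta,\quad\frac{v-\beta\xi}\eta,\quad\frac{w-\omega\xi}\eta.$$

For $r\ge0$, let $H(r)=Z(1,r;1,1)\ge1$ and $L(r)=r\,d\log H/dr$. Starting from $\pi_0=\pi$, define $\pi_j$ by keeping $\alpha,\beta$ fixed and setting

$$r_{j+1}=\Big(\frac{r_j\phi_j}{\gamma_j}\Big)^2,\quad\phi_{j+1}=\frac{(\alpha-\omega_j)^2}{\lambda^2},\quad\gamma_{j+1}=\frac{(\beta-\omega_j)^2}{\lambda^2},$$

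$$\mu_{j+1}=H(r_j),\qquad\omega_{j+1}=\frac{(\beta-\alpha)L(r_j)}\lambda.$$

The profile is *admissible* if all $\phi_j,\gamma_j$ are positive and $r_j\to0$. In that case $\omega_j\to0$, $\mu_j\to h_1$, and $\phi_j,\gamma_j$ have positive limits. Hence $r_{j+1}/r_j^2$ and $2^{-j}\log(1/r_j)$ have finite positive limits.

Put $K_0=\max(\phi_1/\gamma_1,\,9\alpha^2/\beta^2)$. The following conditions suffice for admissibility:

$$\phi_1,\gamma_1>0,\quad|\omega_1|\le\tfrac12\min(\alpha,\beta),\quad4|\beta-\alpha|r_1\le|\lambda|\min(\alpha,\beta),\quad K_0^2r_1\le\tfrac12.\tag{6}$$

To see this, note that $(1,r)$ turns counterclockwise as $r$ increases, with angular speed

$$S(r)=\frac{\sqrt{(m-1)/(m+1)}}{\langle(1,r),(1,r)\rangle}.$$

The denominator is at least $\kappa$ and at least $2r(m-1)/(m+1)$. For $m\ge4$ this gives

$$S(r)\le1.04,\qquad rS(r)\le2/3.\tag{7}$$

Thus $|L(r)|\le2r$. Induction from (6) now gives $|\omega_j|\le\min(\alpha,\beta)/2$, $\phi_j/\gamma_j\le K_0$ and $r_{j+1}\le r_j/2$ for all $j\ge1$.

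**LEMMA 2:** *Let $\pi$ be admissible, and let $D$ be $(\pi_j,\xi,\delta)$-quiet with $\delta\le\eta^{1/3}$ and $r_j\ge\eta^{3/2}$. Then $D'$ is $(\pi_{j+1},\lambda\xi,K(\delta+\eta^{2/5}))$-quiet, where $K\ge1$ does not depend on $j$.*

*Proof.* We have $P_k=(a/f)\{1+\lambda u_k/2+O(\eta^{19/10})\}$, and the SS term in $x_k'$ is $(a/f)^2O(\eta^2)$. Also, (5) gives $z_k'=H(y_k/x_k)+O(\eta^{19/10})$. Hence

$$\begin{gathered}2ca'=\kappa(a/f)^2\{1+O(\eta^{19/10})\},\qquad u'=\lambda u+O(\eta^{19/10}),\qquad E'/a'=O(\eta^6),\\\frac{d'}{a'}=\frac1\kappa\Big|u-\frac{bf}{ag}v\Big|^2+O(\eta^3),\qquad2cf'=|u-w|^2+O(\eta^3),\\h'=H(b/a)+O(\eta^{19/10}),\qquad w'=L(b/a)(v-u)+O(\eta^{19/10}).\end{gathered}\tag{8}$$

These estimates do not use the lower bound on $r_j$.

That bound gives $d/b=O(\eta^{2/5})$ and $ga/b=O(\eta^{1/2})$. Therefore

$$Q_k=(b/g)(1+e)\{1+\lambda v_k/2+O(\eta^{7/5})\},$$

where $e=O(\eta^{2/5})$ does not depend on $k$. The SS term in $y_k'$ is $(b/g)^2O(\eta^2)$. So

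$$\frac{b'}{a'}=\Big(\frac{bf}{ag}\Big)^2\{1+O(\eta^{2/5})\},\qquad v'=\lambda v+O(\eta^{7/5}),\qquad2cg'=|v-w|^2+O(\eta^{12/5}).$$

Substituting the values prescribed by $\pi_j$ proves the lemma. ∎

### Appendix C. The burst

Every burst will end at the same profile $\pi^*$. To define it, put

$$\Lambda=\frac{8c}{\kappa\lambda^2}=\frac{2m^2(m-1)}{m+1},\qquad r_*=\frac4{h_2^2},\qquad\zeta=\frac{(2-\lambda)r_*}{h_4}\,\partial_rZ(1,r;h_3-2,h_3)\Big|_{r=r_*}.$$

The entries of $\pi^*$ are

$$r=\frac1{4(\Lambda-1/h_4)^2},\qquad\phi=\Big(\frac{h_4\zeta}{2-h_4}\Big)^2,\qquad\gamma=(\zeta-2\lambda)^2,\qquad\mu=h_5,$$

$$\alpha=\frac{2(\zeta-2\lambda)}{\Lambda h_4-1},\qquad\beta=2\lambda^2,\qquad\omega=\frac{\lambda\zeta h_4}{2h_5}\,\partial_sZ(0,1;s,s-2)\Big|_{s=h_4}.$$

**LEMMA 3:** *For every $m\ge4$, we have $1.7<h_2<2$, $0.29<h_4<1$, $h_5>0$ and $\zeta>0$, and $\pi^*$ is an admissible profile.*

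*Proof.* Let $q=h_1-1\in(0.6,2^{-1/2})$ and $V=(1+q,q-1)$. The direction of $V$ lies strictly between $(1,0)$ and $(1,-1)$, and the cosine between those two vectors is $(2c)^{-1/2}>0.7$. Hence $1.7<h_2<2$ and $1<r_*<1.5$.

Since $(h_3-2,h_3)=-V$, we have $h_4=1-\cos\angle((1,r_*),V)$. This angle exceeds $\angle((1,1),(1,0))$, so $h_4>1-q>0.29$. Also,

$$\langle(1,r_*),V\rangle=1+q-r_*(1-q)-\frac{2q(1+r_*)}{m+1}\ge1.5q-0.5>0,$$

so $h_4<1$.

As $r$ increases, $(1,r)$ turns toward $-V$. With (7), this gives $0<\zeta\le(8/3)(2/3)/0.29<6.14$. As $s$ increases in $(0,2)$, the vector $(s,s-2)$ turns from the direction $(0,-1)$ toward $(0,1)$. Thus $h_5>0$ and $\omega<0$.

Since $\lambda^2\Lambda=8m^2/(m^2-1)$, we have $\alpha>0$ and

$$\frac1{2m}\le\frac\alpha\beta=\frac{\zeta-2\lambda}{\lambda^2\Lambda h_4-\lambda^2}\le\frac{6.14+4/3}{2.32-4/9}<4.$$

Next, $\Lambda-1/h_4\ge2(m-1)^2-3.5\ge1.5(m-1)^2$. Hence $r_0\le1/\{9(m-1)^4\}\le1/729$. As $\phi_0\le\gamma_0$, we get $r_1\le r_0^2$.

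Because $\omega_0<0$, both $\phi_1$ and $\gamma_1$ are positive, with $\phi_1/\gamma_1\le16$. Thus $K_0\le144$ and $K_0^2r_1<1/2$. Finally,

$$4|\beta-\alpha|r_0\le8m\,r_0\min(\alpha,\beta)\le|\lambda|\min(\alpha,\beta),$$

which gives the two remaining conditions in (6). ∎

For an admissible profile, define

$$N=\min\{j:r_j<(|\lambda|^j\eta)^{3/2}\},\qquad\rho=\frac{r_N}{(\lambda^N\eta)^2}.$$

The doubly exponential decay of $r_j$ shows that $N-\log_2\log(1/\eta)$ is bounded.

**LEMMA 4:** *For each admissible $\pi$ there are constants $\rho_1,\rho_2>0$ with the following property. Let $D$ be $(\pi,\xi,\eta^{2/5})$-quiet, with $|\dot\xi-\xi|\le\eta/2$ and*

$$|\log(\rho/\rho_i)|\ge\eta^{1/20},\qquad i=1,2.\tag{9}$$

*Put $M=N$ if $\rho<\rho_1$ and $M=N+1$ otherwise. Then the first $M+5$ iterates are defined. The last is $(\pi^*,\chi,|\chi|^{2/5})$-quiet for a reference vector*

$$\chi=\alpha\lambda^{M+2}\{\xi+O(\eta^{4/3})\}.\tag{10}$$

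*Throughout, the entries within $C$ are $O(\eta^{100})$. Up to errors $O(\eta^{1/3})$, iterate $j\le M$ has $(f,g,z_k)=(0,0,\mu_j)$, and iterate $M+\ell$ corresponds to state $\ell$ of Table 1.*

Derivatives are taken with $N$ and $M$ held fixed.

*Proof.* **Leaving the quiet phase.** Apply Lemma 2 repeatedly. After $j\le N$ steps, the tolerance is at most $(2K)^j\eta^{2/5}$. This is below $(|\lambda|^j\eta)^{1/3}$, because $(2K)^N$ and $|\lambda|^{-N}$ are bounded by powers of $\log(1/\eta)$.

Rename $\lambda^N\xi$ as $\xi$ and its length as $\eta$. Then (9) still holds, and $r_{N-1}=O(\eta^{3/4})$. By (8), iterate $N$ satisfies

$$w=O(\eta^{7/4}),\quad\frac Ea=O(\eta^6),\quad\frac ba=\rho\eta^2\{1+O(\eta^{1/3})\},\quad\frac da=\rho_1\eta^2\{1+O(\eta^{1/3})\},$$

where we define $\rho_1=\alpha^2/(\kappa\lambda^2)$.

We claim that iterate $M$ satisfies the following, with $\xi$ multiplied by one more factor $\lambda$ if $M=N+1$:

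$$\begin{gathered}u=\alpha\xi+O(\eta^{4/3}),\qquad w=O(\eta^{7/4}),\qquad h=h_1+O(\eta^{1/3}),\\f\asymp\eta^2,\qquad0<g=O(\eta^{9/5}),\qquad1/g=O(\eta^{-2}),\\d/a=O(\eta^2),\qquad y/a=O(\eta^2),\qquad E/a=O(\eta^6),\qquad d>b,\\\frac{y-b}{d-b}=O(\eta^{9/10}),\qquad\frac{y_k}{x_k}-\frac ba=\sigma(\beta-\alpha)\eta^2\xi_k+O(\eta^{10/3}).\end{gathered}\tag{11}$$

Here $\sigma=\rho$ if $M=N$, and $\sigma=0$ otherwise. In both cases $\sigma=O(1)$.

If $\rho<\rho_1$, then (9) gives $b<d$ and $(1-b/d)^{-1}=O(\eta^{-1/10})$. So iterate $N$ satisfies (11).

If $\rho>\rho_1$, then $b>d$ and $(1-d/b)^{-1}=O(\eta^{-1/10})$. Take one more step, in which (8) still applies. By (2) and (4), $g'(1-d/b)^2\asymp\eta^2$, which gives both bounds on $g'$. Since $b/a=O(\eta^{3/2})$, the quantity $Q_k/a$ is a term $O(\eta^{-1/2})$ independent of $k$, plus $O(\eta^{1/2})$. The SS term in $y_k'$ is $a^2O(\eta)$. Hence

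$$y'/a'=O(\eta^3),\qquad(y'-b')/a'=O(\eta^4),\qquad d'/a'\asymp\eta^2.$$

This proves (11) with $\sigma=0$.

In each of the next five steps, unprimed symbols refer to the output of the previous step.

**Step 1.** From (11), $P_k=(a/f)\{1+\lambda u_k/2+O(\eta^2)\}$ and $Q_k/a=O(1)$. In (4), the denominators have equal signs for $f'$ and opposite signs for $g'$. Thus

$$u'=\alpha\lambda\xi+O(\eta^{4/3}),\quad y'/a'=O(\eta^4),\quad d'/a'\asymp\eta^2,\quad E'/a'=O(\eta^6),$$

$$2cf'=\alpha^2\eta^2\{1+O(\eta^{1/3})\},\qquad g'=2+O(\eta^{9/5}).$$

By (5), $z_k'=Z(1,y_k/x_k;1,1+e_k)+O(\eta^{7/2})$, where $e_k=(f-g)/(\bar z_k-f)$. We have $e_k=O(\eta^{9/5})$ and $e_k-e_l=O(\eta^{7/2})$. The last estimate in (11) therefore gives a constant $c_1$ with

$$h'=h_1+O(\eta^{9/5}),\qquad w'=c_1\sigma\eta^2\xi+O(\eta^{10/3}).$$

**Step 2.** Now $P_k=(a/f)\{1+\lambda u_k/2+O(\eta^2)\}$ and $Q_k=(a/h)\{1+u_k+O(\eta^2)\}$. Both pairs of denominators in (4) have opposite signs. Thus

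$$u'=\alpha\lambda^2\xi+O(\eta^{4/3}),\quad y'/a'=O(\eta^4),\quad d'/a'\asymp\eta^2,\quad E'/a'=O(\eta^6),$$

and $f',g'=2+O(\eta^2)$. From (3),

$$\frac{y'-b'}{d'-b'}=\frac{2\kappa f^2u}{h^2|u|^2}+O(\eta^4)=c_2\eta^2\xi+O(\eta^{10/3}),\qquad c_2=\frac{\kappa\alpha^3}{2c^2h_1^2\lambda}\ne0.$$

Also, $z_k'=Z(1,0;\bar z_k-f,\bar z_k-g)+O(\eta^4)$. Hence $h'=h_2+O(\eta^{9/5})$ and $w'=O(\eta^3)$. Since $h_2<2$, there is a constant $c_3$ with

$$\frac{z'-h'}{f'-h'}=c_3\sigma\eta^2\xi+O(\eta^{10/3}).$$

The constants $c_1,c_2,c_3$ depend only on $m,\alpha,\beta$. Define $\rho_2=c_2/c_3$ if $c_2c_3>0$, and $\rho_2=\rho_1$ otherwise. By (9), $(c_2-c_3\sigma)^{-1}=O(\eta^{-1/10})$.

Set $\chi=u'$. This gives (10), and shows that $\chi$ is a reference vector with $|\chi|\asymp\eta$.

**Step 3.** The denominators for $g'$ are both positive. By (2) and Step 2,

$$2cg'=(c_2-c_3\sigma)^2\eta^6\{1+O(\eta^{1/5})\}.$$

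So $0<g'=O(\eta^6)$ and $1/g'=O(\eta^{-7})$. The denominators for $f'$ have opposite signs, so $f'=2+O(\eta^2)$. Also, $z_k'=Z(1,0;-1,-1)+O(\eta^2)=h_3+O(\eta^2)$.

Here $P_k=(a/2)\{1+\lambda\chi_k/2+O(\eta^2)\}$ and $Q_k=(a/h)\{1+\chi_k+O(\eta^2)\}$. Therefore

$$b'/a'=r_*+O(\eta),\qquad u'=\lambda\chi+O(\eta^2),\qquad v'=2\chi+O(\eta^2),$$

and $d'/a'$ and $E'/a'$ are $O(\eta^2)$.

**Step 4.** Now $Q_k=(b/g)\{1+\lambda v_k/2+O(\eta^2)\}$ and $P_k/b=O(1)$. Thus $x'/b'$ and $E'/b'$ are $O(\eta^{12})$, and

$$v'=2\lambda\chi+O(\eta^2),\qquad d'/b'=(4/\kappa)|\chi|^2\{1+O(\eta)\}.$$

The denominators in (4) have equal signs for $f'$ and opposite signs for $g'$, so

$$2cf'=\lambda^2|\chi|^2\{1+O(\eta)\},\qquad g'=2+O(\eta^2).$$

Finally, $z_k'=Z(1,y_k/x_k;h_3-2,h_3)+O(\eta^2)$, where $y_k/x_k=(b/a)\{1+(2-\lambda)\chi_k+O(\eta^2)\}$. Hence $h'=h_4+O(\eta)$ and $w'=\zeta\chi+O(\eta^2)$.

**Step 5.** Apply Lemma 1 with $A=b$. Step 4 gives $d/(bf)=\Lambda+O(\eta)$, and

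$$\frac{P_k}b=-\frac d{bf}+\frac{1+v_k-w_k}h+O(\eta^2),\qquad\frac{Q_k}b=\frac{1+\lambda v_k/2}2+O(\eta^2).$$

Since $\Lambda h_4>1$, it follows that

$$\frac{b'}{a'}=\frac{1+O(\eta)}{4(\Lambda-1/h_4)^2},\qquad u'=\frac{2(\zeta-2\lambda)}{\Lambda h_4-1}\chi+O(\eta^2),\qquad v'=2\lambda^2\chi+O(\eta^2),$$

and that $d'/a'$ and $E'/a'$ are $O(\eta^2)$. In (4), both denominators are positive for $f'$ and both are negative for $g'$. So

$$2cf'=\Big(\frac{h_4\zeta}{2-h_4}\Big)^2|\chi|^2+O(\eta^3),\qquad2cg'=(\zeta-2\lambda)^2|\chi|^2+O(\eta^3).$$

Last, $z_k'=Z(0,1;\bar z_k,\bar z_k-2)+O(\eta^2)$ with $\bar z_k=h(1+\lambda w_k/2)$. This gives the values of $\mu$ and $\omega$ in $\pi^*$. All seven deviations from $\pi^*$ are $O(|\chi|)$, and so are below $|\chi|^{2/5}$. ∎

### Appendix D. Proofs of the theorems

For a nonzero $\xi^\circ\in\mathbb R^B$ with zero sum, put $\eta^\circ=|\xi^\circ|$ and $\xi(\theta)=e^\theta\xi^\circ$, $0\le\theta\le1$.

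**LEMMA 5:** *Let $\pi$ be admissible and $\eta^\circ$ sufficiently small. If $D(\theta)$ is $(\pi,\xi,\eta^{2/5})$-quiet on $[0,1]$, then the corresponding $R(\theta)$ is intermittent for a set of $\theta$ of measure at least $1/2$.*

*Proof.* We apply Lemma 4 repeatedly, first with $\pi$ and thereafter with $\pi^*$, so its constants are uniform. After $\nu$ applications we retain at most $6^\nu$ intervals. On each of them, all earlier values of $M$ are constant, and the current reference vector $\xi^{[\nu]}$, of length $\eta_\nu$, satisfies

$$\eta_\nu\le3\eta^\circ12^{-20\nu},\qquad\frac{|\dot\xi^{[\nu]}-\xi^{[\nu]}|}{\eta_\nu}\le K\sum_{i<\nu}\eta_i^{1/3}\le\frac12.\tag{12}$$

This holds for $\nu=0$. On a retained interval, $\log\eta_\nu$ has derivative in $[1/2,3/2]$. The thresholds $\log(r_j^{2/3}/|\lambda|^j)$ that determine $N$ have gaps tending to infinity. So $N$ takes at most two values, each on a subinterval.

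On each subinterval, $\log\rho$ has derivative at most $-1$. Remove the points where

$$|\log(\rho/\rho_i)|\le\varepsilon_\nu:=(3\eta^\circ)^{1/20}12^{-\nu}\qquad\text{for }i=1\text{ or }2.$$

This removes length at most $8\varepsilon_\nu$ from the retained interval and leaves at most six intervals. On each, (9) holds and $N,M$ are constant. By (10), and because $|\lambda|^N\to0$ as $\eta\to0$, (12) holds for $\nu+1$.

The total length removed is at most $\sum_\nu8\cdot6^\nu\varepsilon_\nu=16(3\eta^\circ)^{1/20}<1/2$.

For a surviving $\theta$, let $t_\nu$ be the time of iterate $M$ in the $\nu$th application. Lemma 4 gives properties 1 and 2 of intermittency. By (10), an application of length $M+5$ increases $\log(1/\eta)$ by $M\log(1/|\lambda|)$ plus a bounded amount, and $M\to\infty$. Thus $\log(1/\eta_\nu)\sim t_\nu\log(1/|\lambda|)$. Since $t_{\nu+1}-t_\nu-\log_2\log(1/\eta_\nu)$ is bounded, property 3 follows.

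Because $\mu_j\to h_1$, each late application contains only a bounded number of iterates farther than $\varepsilon$ from the rest state. This gives property 4. ∎

It remains to reach a quiet matrix from data. For $1<T<2$, put $s_1=T$, $s_2=1$ and $s_k=-\xi_k(\theta)$ for $k\in B$. Define a symmetric array $G(\theta)$ by

$$G_{ij}=(s_i-s_j)^2/2,\qquad G_{0i}=-s_i\qquad(i,j\in C).$$

**LEMMA 6:** *There are $T$, $\xi^\circ$ and $\varepsilon>0$ with the following property. Let $0<\tau_1,\tau_2<\varepsilon$, and let a symmetric array $\tilde G$ be within $\varepsilon$ of $G$ in $C^1[0,1]$. Put*

$$D_{ij}=\tau_1\tilde G_{ij},\qquad D_{0i}=1+\tau_2\tilde G_{0i}\qquad(i,j\in C).$$

*Then the corresponding $R(\theta)$ is intermittent for a set of $\theta$ of measure at least $1/2$.*

*Proof.* The entries $D'_{0i}$ do not depend on $\tau_1,\tau_2$. For $i,j\in C$, (1) and (2) show that $2cD'_{ij}/\tau_1^2$ extends smoothly to $\tau_1=\tau_2=0$. There, for $\tilde G=G$, it equals $(s_i-s_j)^2\operatorname{SS}_{l\in C\setminus\{i,j\}}(s_l)$. On this scale, $d'$ and $E'$ are $O(\eta^2)$, while $x_k'$ and $y_k'$ are

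$$\kappa(T+\xi_k)^2(1+\lambda\xi_k/2)^2+O(\eta^2),\qquad\kappa(1+\xi_k)^2(T+\lambda\xi_k/2)^2+O(\eta^2).$$

Applying (1) to the pairs $(0,1)$ and $(0,2)$, where all four denominators are negative, gives

$$2cf'=\frac{\eta^2}{(2T-1)^2}+O(\eta^3),\qquad2cg'=\frac{\eta^2}{(2-T)^2}+O(\eta^3).$$

The argument for (5) gives

$$z_k'=Z\{(T+\xi_k)^2,(1+\xi_k)^2;\ T+\lambda\xi_k/2,\ 1+\lambda\xi_k/2\}+O(\eta^2).$$

These values match, with deviations $O(\eta)$, a profile $\pi^\circ$ having

$$r=1,\quad\phi=(2T-1)^{-2},\quad\gamma=(2-T)^{-2},\quad\alpha=2/T+\lambda,\quad\beta=2+\lambda/T.$$

Its $\mu$ and $\omega$ are the value and logarithmic derivative of the displayed $Z$ at $\xi_k=0$.

At $T=2$, the two vectors in $Z$ have slopes $1/4$ and $1/2$, with derivatives $1/4$ and $\lambda/8$. By (7), their angle is at most $0.26$. Hence $\mu\ge1$ and

$$|\omega|\le0.26\cdot1.04\cdot(1/4+1/12)<1/3\le\min(\alpha,\beta).$$

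So $\alpha,\beta,\phi_1,\gamma_1$ have positive limits as $T\uparrow2$. Also, $\omega_1=0$ because $H$ is maximal at $1$, and $r_1=\{(2-T)/(2T-1)\}^4\to0$. Fix $T<2$ for which (6) holds.

Now fix $\eta^\circ$ small enough for Lemma 5, and so that the errors above are strictly within the tolerances for quietness. By continuity and compactness of $[0,1]$, they remain so when $\varepsilon$ is small. Since $\|a'\|\to0$ with $\tau_1$, the matrix $D'$ is $(\pi^\circ,\xi,\eta^{2/5})$-quiet. Lemma 5 applies. ∎

The set of intermittent matrices is the projection of a Borel set, obtained by forgetting the times $t_\nu$. It is therefore analytic, and the sets used below are measurable.

**Proof of Theorem 1.** Since $n\ge3$, there are orthonormal $e_1,e_2\in\mathbb R^n$ with zero sums. Let $X(\theta)$ have columns

$$X_0=e_2,\qquad X_i=\cos(\tau s_i)e_1+\sin(\tau s_i)e_2\quad(i\in C).$$

Then $D_{ij}=1-\cos\{\tau(s_i-s_j)\}$ and $D_{0i}=1-\sin(\tau s_i)$. This is the form required by Lemma 6, with $\tau_1=\tau^2$, $\tau_2=\tau$, and $\tilde G\to G$ in $C^1$ as $\tau\to0$.

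Fix a small $\tau>0$. By continuity, Lemma 6 also applies to $X(\theta)+Y$ for every $Y$ in a small ball $\mathcal B\subset\mathbb R^{n\times p}$. By Fubini's theorem, there is a $\theta$ for which at least half of $X(\theta)+\mathcal B$, by volume, has an intermittent correlation matrix. A nonsingular Gaussian density is positive everywhere, so the probability statement follows. ∎

**Proof of Theorem 2.** (a) Let $R^*$ be the stated sign matrix. Each module retains a gene after any two genes are deleted. So $\Phi$ is smooth near $W$ and near $R^*$, and $\Phi(W)=\Phi(R^*)=R^*$. Every entry of $\Phi$ attains an extreme value at $R^*$, so the derivative of $\Phi$ vanishes there. Hence $R^*$ attracts a neighborhood of itself, and therefore a neighborhood of $W$. Since $R\to W$ in probability, (a) follows.

For (b) and (c), let $\Gamma_n$ be the off-diagonal part of $\sqrt n(R-W)$. We use the classical fact that $\Gamma_n$ converges in total variation to a nonsingular normal law. Indeed, by Stirling's formula, the centered and rescaled Wishart density, written in terms of variances and correlations, converges pointwise to a nonsingular normal density. Scheffé's lemma then applies.

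(b) By affine invariance, we may start from $D_{ij}=(w_{\rm in}-R_{ij})/(w_{\rm in}-w_{\rm out})$. This has the form in Lemma 6, with

$$\tilde G=-\Gamma_n,\qquad\tau_1=\tau_2=\frac1{\sqrt n\,(w_{\rm in}-w_{\rm out})}.$$

Apply Lemma 6 and Fubini's theorem to the translates $G(\theta)+Y$, with $Y$ in a fixed small ball. For all large $n$, the values of $-\Gamma_n$ that give intermittency include a subset of a fixed bounded set, with volume bounded below independently of $n$. The limiting normal density is bounded away from zero on that bounded set. Convergence in total variation gives (b).

(c) For $n>p$, the sample correlation matrix has a density. So Theorem 1 shows that the set $\mathcal I$ of positive definite intermittent correlation matrices has positive measure. By Lebesgue's density theorem, almost every $W\in\mathcal I$ is a density point of $\mathcal I$. For such $W$, the complement of $\sqrt n(\mathcal I-W)$ has vanishing volume in each fixed ball. Convergence in total variation gives $P(R\in\mathcal I)\to1$. ∎
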